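# Clipping Can Turn Distributed Adaptive Gradient Tracking into Gradient Ascent

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether clipping the second-moment estimate is a harmless safeguard when Adam is driven by a gradient tracking estimator. We study the algorithm of Han, Liu, Lin and Xia under additive, independent, bounded and symmetric noise, for which a single node always descends on average. On every network with at least two nodes, for all decay rates in $(0,1)$ and all distinct clipping thresholds, we construct such a noise that turns the algorithm into gradient ascent. Diminishing stepsizes do not prevent the resulting divergence. For sparse outliers, under a mild spectral condition, reversal is possible exactly when the momentum parameter exceeds the second eigenvalue of the network. Finally, applying the momentum after the scaling removes both the reversal and the noise floor.

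## I. Introduction

Gradient tracking (GT) allows the nodes of a network to estimate the gradient of their average cost through local communication [1], [2]. Adam [3] rescales each coordinate of a momentum step by a running estimate of its second moment. The two ideas were combined in [4] for strongly convex problems and by Han *et al.* [5] for stochastic non-convex problems. Both algorithms feed the GT estimator to Adam and cap the stored second moment. In [5], a two-sided clipping operator is used to exclude extreme stepsizes, and the optimality gap after $T$ iterations is bounded by $O(1/T+\sigma^2)$ for a small momentum parameter, where $\sigma^2$ bounds the noise variance. When the noise dominates the gradient, this bound does not say in which direction the network moves.

Two causes of systematic error in adaptive methods are well known. The first is skewed noise. It underlies the stochastic counterexample in [6], its adaptation to clipped stepsizes in [7], and the counterexample for all decay rates in [8]. For a class of quadratic problems, it was proved in [9] that centralized Adam converges to the minimizer if and only if the data are symmetric. The second cause is heterogeneity between local costs [10], which GT is designed to remove.

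This raises a natural question: *if the noise is symmetric and the gradients are tracked, does the clipped algorithm at least move downhill on average?* We show that it need not, even when all nodes are identical. To the best of our knowledge, no such failure has been reported under independent symmetric noise. Our contributions are the following:

- **(a)** On every network with at least two nodes, a suitable symmetric noise makes the mean step of the algorithm in [5] a *positive* multiple of the gradient, up to an arbitrarily small relative error (Theorem 1). One noise law works for all smooth costs with a given gradient bound.
- **(b)** Reversal is also caused by rare outliers with uniform or truncated Gaussian amplitudes. For this noise we find the exact critical exponent of the outlier frequency. Reversal is possible precisely when the momentum decays more slowly than the consensus error (Theorem 2).
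- **(c)** Reversal is impossible with one node, without momentum, or with equal thresholds, so the conditions in (a) are necessary and sufficient (Theorem 3). With the update order of [11], the optimality gap under symmetric noise is $O(\sqrt{\ln T/T})$ for all fixed decay rates, with no $\sigma^2$ term (Corollary 2).

**Notations:** Let $\mathcal V=\{1,\dots,n\}$. The symbol $\mathbf 1$ denotes a vector or sequence of ones, and $J=\mathbf 1\mathbf 1'/n$. Scalar functions and products act entrywise on vectors. We write $\mathrm{Clip}(v)=\max\{\min\{v,v_{\max}\},v_{\min}\}$. The positive constants $c$ and $C$ may change between occurrences. They do not depend on time indices, on the stepsize, or on the parameter being sent to infinity.

## II. Problem Formulation

The nodes minimize $f=\frac1n\sum_{i=1}^n f_i$ over $\mathbb R^d$ and communicate through a weight matrix $A$. At time $t$, node $i$ holds $x_{t,i}$ and observes
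$$g_{t,i}=\nabla f_i(x_{t,i})+\eta_{t,i}.$$
Let $\bar x_t=\frac1n\sum_i x_{t,i}$. The following assumptions hold throughout.

**Assumption 1.** The matrix $A$ is symmetric and doubly stochastic, its diagonal is positive, and $\rho=\|A-J\|<1$.

**Assumption 2.** Each $f_i$ is $L$-smooth and $\|\nabla f_i\|_\infty\le G$.

**Assumption 3.** The vectors $\eta_{t,i}$ are independent. Every entry of $\eta_{t,i}$ has a law $\nu_i$ that is symmetric about zero and has bounded support.

**Remark 1.** Metropolis weights satisfy Assumption 1 on every connected graph. Assumptions 1–3 are a special case of those in [5], obtained by taking $F_i(x,\xi)=f_i(x)+\langle\xi,x\rangle$.

## III. Algorithms and Their Mean Direction

Fix $\beta_1\in[0,1)$, $\beta_2\in(0,1)$ and $0<v_{\min}\le v_{\max}<\infty$. All nodes start from a common point $x_1$, with $s_{1,i}=g_{1,i}$, $m_{1,i}=0$ and $v_{1,i}=s_{1,i}^2$.

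**Algorithm 1** (Han *et al.* [5]).
$$\begin{aligned}
m_{t+1,i}&=\beta_1m_{t,i}+(1-\beta_1)s_{t,i},\\
v_{t+1,i}&=\mathrm{Clip}\big(\beta_2v_{t,i}+(1-\beta_2)s_{t,i}^2\big),\\
x_{t+1,i}&=\textstyle\sum_jA_{ij}x_{t,j}-\alpha\,v_{t+1,i}^{-1/2}m_{t+1,i},\\
s_{t+1,i}&=\textstyle\sum_jA_{ij}s_{t,j}+g_{t+1,i}-g_{t,i}.
\end{aligned}$$

**Algorithm 2** (the order of LaProp [11]). Keep the updates of $v$ and $s$, and use
$$\begin{aligned}
m_{t+1,i}&=\beta_1m_{t,i}+(1-\beta_1)v_{t+1,i}^{-1/2}s_{t,i},\\
x_{t+1,i}&=\textstyle\sum_jA_{ij}x_{t,j}-\alpha\,m_{t+1,i}.
\end{aligned}$$

In either algorithm, the vector multiplying $-\alpha$ is called the *direction* of node $i$. We study its stationary mean at a frozen gradient, which is the network analogue of the Adam vector field of [12].

Let $H_0=I$, $H_k=A^k-A^{k-1}$ for $k\ge1$, and $H_k=0$ for $k<0$. By induction,
$$s_{t,i}=\sum_{k=0}^{t-1}\sum_j[H_k]_{ij}\,g_{t-k,j}.\tag{1}$$
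The corresponding response of the momentum is $M_k=(1-\beta_1)\sum_{l=0}^k\beta_1^{l}H_{k-l}$.

Fix a node $i$ and one coordinate. A *site* is a pair $a=(k,j)$, where $k\ge0$ is its *age* and $j\in\mathcal V$. Suppressing $i$, put
$$h_a=[H_k]_{ij},\qquad \ell_a=[M_k]_{ij},\qquad \mathbf h_a=\big([H_{k-q}]_{ij}\big)_{q\ge0}.$$
Let $\eta_a\sim\nu_j$ be independent. When the average gradient is frozen at $\mu\in\mathbb R$, the stationary history $\mathbf s=(s_q)_{q\ge0}$ of the GT estimator, listed from the present backwards, and the momentum are
$$\mathbf s=\mu\mathbf 1+\sum_a\eta_a\mathbf h_a,\qquad m=\mu+\sum_a\eta_a\ell_a.\tag{2}$$

For $s\in[-\infty,\infty]$, the map $P_s(v)=\mathrm{Clip}(\beta_2v+(1-\beta_2)s^2)$ is a $\beta_2$-contraction. We can therefore define
$$\mathsf v(\mathbf s)=\lim_{Q\to\infty}P_{s_0}\circ\cdots\circ P_{s_Q}(v_{\max}),\qquad \Gamma(\mathbf s)=\mathsf v(\mathbf s)^{-1/2}-v_{\max}^{-1/2}.$$
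The *mean direction* of Algorithm 1 is $\Phi=\frac1n\sum_i\Phi_i$, where
$$\Phi_i(\mu)=\mathbb E\big[m\,\mathsf v(\mathbf s)^{-1/2}\big]=\mu v_{\max}^{-1/2}+\mathbb E[m\,\Gamma(\mathbf s)].\tag{3}$$
The momentum of Algorithm 2 averages identically distributed terms, so its mean direction is (3) with $\beta_1=0$.

By symmetry, $\Phi$ is odd. Without noise it equals $\Phi_0(\mu)=\mu\,\mathrm{Clip}(\mu^2)^{-1/2}$. We speak of *reversal* at $\mu$ if $\mu\Phi(\mu)<0$.

## IV. Convergence Analysis

### A. Preliminary lemmas

Let $B=\sqrt{v_{\max}/(1-\beta_2)}$ and $\hat s=\min\{|s|,B\}$.

**Lemma 1** (Clipped gain).

(a) $\Gamma$ is bounded and nonnegative. It depends only on $(\hat s_q)_{q\ge0}$ and is nonincreasing in each $\hat s_q$.

(b) $|\Gamma(\mathbf s)-\Gamma(\mathbf z)|\le C\sum_q\beta_2^q|\hat s_q-\hat z_q|$, and the same holds for $\mathsf v$.

(c) If $|s_q|\ge B$, then $\Gamma(\mathbf s)$ does not depend on $s_{q+1},s_{q+2},\dots$. If $|s_0|\ge B$, then $\Gamma(\mathbf s)=0$.

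**Lemma 2** (Response of GT estimator). Fix $\omega\in(\max\{\rho,\beta_1,\beta_2\},1)$.

(a) For sites of age $k$, $|h_a|+|\ell_a|\le C\omega^k$. There is $\omega_0\in(0,1)$ such that $h_a=0$ or $|h_a|\ge c\,\omega_0^k$.

(b) Let $n\ge2$. Then $|h_a|<1$ except at $a=(0,i)$, where $h_a=1$ and $\ell_a=1-\beta_1$.

(c) If $n\ge2$ and $\beta_1>0$, then $\sum_a\big(\ell_ah_a-(1-\beta_1)h_a^2\big)<0$ for every node $i$.

Both lemmas are proved in Appendix A. The next lemma, a standard averaging argument, shows that $\Phi$ governs the actual iterates.

**Lemma 3** (Averaging). For either algorithm and $0<\alpha\le1/2$, one has $\|x_{t,i}-\bar x_t\|\le C\alpha$ and
$$\Big|\mathbb Ef(\bar x_{T+1})-f(x_1)+\alpha\sum_{t=1}^T\mathbb E\big\langle\nabla f(\bar x_t),\Phi(\nabla f(\bar x_t))\big\rangle\Big|\le C\alpha(1+\alpha T)\ln\frac1\alpha .$$

*Proof:* See Appendix B. ∎

### B. Reversal on every network

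In this subsection and the next, we consider Algorithm 1 with
$$n\ge2,\qquad \beta_1>0,\qquad v_{\min}<v_{\max}.\tag{4}$$

The mechanism is as follows. Two large noise spikes can nearly cancel in the GT estimator while leaving a large momentum. The upper threshold has erased their size from the second moment. The remaining tracker value is $\mu$ plus or minus an offset, so the two signs of the momentum receive different stepsizes.

Let $\psi$ be an even, compactly supported $C^2$ density. Let $r\in(0,1)$, $y\in\mathbb R$, $S\ge1$ and $p=(\ln K)^{-2}$, with $K$ large. Give every site the noise
$$\eta_a=S(\gamma_a+Y_a)+KX_a.\tag{5}$$
Here $\gamma_a$ has density $\psi$. Independently, $(X_a,Y_a)$ takes each value in $\mathcal T=\{\pm(1,0),\pm(r,y)\}$ with probability $p$ and equals $(0,0)$ otherwise. Site $a$ carries a *spike* if $X_a\ne0$.

For a site $a$ of age $k$, let $\mathcal N(a)$ be the set of other sites of age at most $R(k+1)$. By Lemma 2(a), we can fix $R$ so large that
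$$\sum_{b\notin\mathcal N(a)\cup\{a\}}|[\mathbf h_b]_q|\le\frac r4|[\mathbf h_a]_q|\quad\text{whenever }[\mathbf h_a]_q\ne0.\tag{6}$$
Indeed, such $q$ satisfy $q\le k$, so the left side is at most $C\omega^{R(k+1)-k}$. Note also that $\sum_a|\ell_a||\mathcal N(a)|<\infty$.

For $\mathbf w\in[-\infty,\infty]^{\mathbb N}$, define
$$F(\mu,\mathbf w)=\mathbb E\,\Gamma\Big(\mu\mathbf 1+S\sum_a\gamma_a\mathbf h_a+S\mathbf w\Big).$$
The contribution of pairs of spikes is
$$\Psi_i(\mu)=\sum_a\ell_a\sum_{b\in\mathcal N(a)}\ \sum_{(X,Y),(X',Y')\in\mathcal T}X\,F(\mu,\mathbf w),\tag{7}$$
where in each term
$$w_q=\begin{cases}Y[\mathbf h_a]_q+Y'[\mathbf h_b]_q,&\text{if }X[\mathbf h_a]_q+X'[\mathbf h_b]_q=0,\\ \infty,&\text{otherwise.}\end{cases}$$

The next three lemmas show that this contribution dominates, is nearly linear in $\mu$, and can have negative slope. Their proofs are in Appendix C.

**Lemma 4** (Large spikes). For fixed $\psi,r,y,S$,
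$$\lim_{K\to\infty}\ \sup_{0<|\mu|\le G}\frac1{|\mu|}\Big|\frac{\Phi_i(\mu)}{Kp^2}-\Psi_i(\mu)\Big|=0.$$

**Lemma 5** (Linear response). Let $\varphi_i$ be the density of $\sum_a\gamma_ah_a$, let $\kappa=\int_{\mathbb R}\Gamma(s,\infty,\infty,\dots)\,ds$, and let
$$D_i=2r\sum_{(a,b):\,|h_a|=r|h_b|\ne0}\Big(\frac{\ell_b}{h_b}-\frac{\ell_a}{h_a}\Big)h_b\,\varphi_i'(yh_b).\tag{8}$$
Then $\kappa>0$ and $|\Psi_i(\mu)-\kappa D_iS^{-2}\mu|\le CS^{-3}|\mu|$ for $|\mu|\le G$, with $C$ independent of $S$.

**Lemma 6** (Negative slope). There exist $\psi$, $r$ and $y$ such that $\sum_iD_i<0$.

We can now state the main result.

**Theorem 1.** *Suppose that (4) holds. For every $G>0$ and $\varepsilon\in(0,1)$, there are a bounded symmetric noise law, common to all nodes, and a number $\Lambda>0$ such that*
$$|\Phi(\mu)+\Lambda\mu|\le\varepsilon\Lambda|\mu|\qquad\text{for all }|\mu|\le G.\tag{9}$$
*Moreover, $\Lambda$ can be made arbitrarily large.*

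*Proof:* Choose $\psi,r,y$ by Lemma 6 and put $D=-\frac1n\sum_iD_i>0$. Choose $S$ so that the error in Lemma 5 is at most $\frac\varepsilon2\kappa DS^{-2}|\mu|$. By Lemma 4, $|\Phi_i/(Kp^2)-\Psi_i|$ satisfies the same bound for all large $K$. Averaging over $i$ gives (9) with $\Lambda=\kappa DS^{-2}Kp^2$, which tends to infinity with $K$. ∎

**Corollary 1.**

*(a) Under the noise of Theorem 1, all costs satisfying Assumption 2 and all $\alpha\le1/2$ obey*
$$\mathbb Ef(\bar x_{T+1})\ge f(x_1)+(1-\varepsilon)\alpha\Lambda\sum_{t=1}^T\mathbb E\|\nabla f(\bar x_t)\|^2-C\alpha(1+\alpha T)\ln\frac1\alpha.$$

*(b) Let every $f_i$ be the scalar Huber loss, with $f_i'(x)=\max\{\min\{x,G\},-G\}$, and suppose $\Phi(G)<0$. Use any nonincreasing stepsizes $\alpha_t>0$ with $\sum_t\alpha_t=\infty$. With a probability that tends to one as $x_1\to\infty$,*
$$\lim_{T\to\infty}\frac{f(\bar x_{T+1})}{\sum_{t\le T}\alpha_t}=G|\Phi(G)|>0.$$

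*Proof:* Part (a) follows from (9) and Lemma 3.

For (b), run the algorithm with all true gradients frozen at $G$, and let $d_t$ be the average direction. It does not depend on $x_1$ or on the stepsizes. By Lemmas 1 and 2(a), it differs by an exponentially small amount from a stationary ergodic sequence with mean $\Phi(G)$. Hence $T^{-1}\sum_{t\le T}d_t\to\Phi(G)$ and $N=\sup_{T\ge0}\sum_{t\le T}d_t<\infty$ almost surely. Summation by parts gives
$$\sum_{t\le T}\alpha_td_t\le\alpha_1N,\qquad \frac{\sum_{t\le T}\alpha_td_t}{\sum_{t\le T}\alpha_t}\to\Phi(G).$$
The directions are bounded, so $|x_{t,i}-\bar x_t|\le C\alpha_1$. On the event $x_1\ge G+\alpha_1(N+C)$, all iterates remain in $[G,\infty)$. The frozen run then coincides with the true run. ∎

**Remark 2.** Motion against an applied force under symmetric fluctuations is known in physics as absolute negative mobility [13]. Here it requires large noise. Symmetry and Lemma 1(b) give
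$$\mu\Phi(\mu)\ge\Big(v_{\max}^{-1/2}-C\max_a\mathbb E|\eta_a|\Big)\mu^2,$$
with $C$ independent of the noise. Theorem 1 thus concerns the regime in which the $\sigma^2$ term of [5] is large, and it does not contradict that bound.

### C. A sharp threshold for sparse noise

The amplitudes in (5) are tuned to cancel. We next consider sparse outliers with continuous amplitudes, for which a single spike suffices.

Suppose that $\rho>0$ is a simple eigenvalue of $A$, that $-\rho$ is not an eigenvalue, and that the unit eigenvector $u$ for $\rho$ has no zero entry. Let $Z$ have any even bounded density that is positive on $(-1,1)$ and zero elsewhere. Fix $\delta>0$ and a set $\mathcal U\subseteq\mathcal V$ of noisy nodes. At $j\in\mathcal U$, the noise is
$$\eta=\begin{cases}KZ/u_j&\text{with probability }u_j^2K^{-\delta},\\0&\text{otherwise,}\end{cases}\tag{10}$$
so all noisy nodes have the same variance. The other nodes are noise-free.

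**Theorem 2.** *In this setting, suppose that (4) holds. Fix $\mu>0$ and put $\theta=\ln\beta_1/\ln\rho$.*

*(a) If $\delta>1-\theta$, then $\Phi(\mu)\to\Phi_0(\mu)>0$ as $K\to\infty$, for every $\mathcal U$.*

*(b) If $\delta<1-\theta$, then for all large $K$,*
$$-CK^{1-\theta-\delta}\le\Phi(\mu)\le-cK^{1-\theta-\delta}.$$
*This holds for $\mathcal U=\mathcal V$ and for at least one singleton $\mathcal U$, which may depend on $K$ and $\mu$.*

*In particular, some $\delta>0$ produces reversal for large $K$ if and only if $\beta_1>\rho$.*

*Proof:* By (3) and (10),
$$\Phi_i(\mu)=\mu\,\mathbb E[\mathsf v(\mathbf s)^{-1/2}]+K^{1-\delta}\sum_{a=(k,j),\,j\in\mathcal U}\ell_au_jI_a,\tag{11}$$
where
$$I_a=\mathbb E\Big[Z\,\Gamma\Big(\mu\mathbf 1+\frac{KZ}{u_j}\mathbf h_a+\sum_{b\ne a}\eta_b\mathbf h_b\Big)\Big].$$
With probability tending to one, no site of age at most $2\ln K/\ln(1/\omega)$ has nonzero noise. Hence $\sum_b|\eta_b[\mathbf h_b]_q|\to0$ in probability for each fixed $q$. By Lemma 1(b), the first term of (11) tends to $\Phi_0(\mu)$.

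The spectral hypothesis gives
$$[H_k]_{ij}=-(1-\rho)\rho^{k-1}u_iu_j\,(1+o(1))\qquad(k\to\infty).\tag{12}$$
We claim that
$$|I_a|\le C\min\{1,(K\rho^k)^{-1}\}.\tag{13}$$
For large $k$, this follows from (12), since $\Gamma=0$ unless $|s_0|<B$ and $Z$ has a bounded density. For the finitely many remaining $k$, replace $Z$ by $-Z$. The value of $\Gamma$ is unchanged unless, for one of the two signs, $|s_q|<B$ at some $q$ with $[\mathbf h_a]_q\neq0$. This event has probability $O(1/K)$, which proves (13).

If $\beta_1\le\rho$, then $|\ell_a|\le C(k+1)\rho^k$. The second term of (11) is then $O(K^{-\delta}\ln^2K)$, which proves (a) in this case.

Now let $\beta_1>\rho$. Then $\beta_1^{-k}M_k\to M_\infty=(1-\beta_1)\sum_{l\ge0}\beta_1^{-l}H_l$, and
$$M_\infty u=-\frac{(1-\beta_1)^2}{\beta_1-\rho}\,u.\tag{14}$$
Choose the integer $k_*$ with $\vartheta=K\rho^{k_*}\in(\rho,1]$, so that $\beta_1^{k_*}=(\vartheta/K)^\theta$. Put $\mathbf e=(\rho^{-q})_{q\ge0}$ and
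$$\Delta(z)=\Gamma(\mu\mathbf 1-z\mathbf e)-\Gamma(\mu\mathbf 1+z\mathbf e).$$
For $k=k_*+l$ with $l$ fixed, (12) and Lemma 1(b) give $I_a=I_{i,l}(\vartheta)+o(1)$, where
$$I_{i,l}(\vartheta)=\tfrac12\mathbb E\big[Z\,\Delta\big((1-\rho)\vartheta\rho^{l-1}u_iZ\big)\big].$$
By (13), the terms $\beta_1^{-k_*}\ell_aI_a$ are dominated by $C\beta_1^l\min\{1,\rho^{-l}\}$, which is summable over $l\in\mathbb Z$. With $W_i=\sum_{l\in\mathbb Z}\beta_1^lI_{i,l}(\vartheta)$, we obtain
$$\Phi(\mu)=\Phi_0(\mu)+o(1)+\vartheta^\theta K^{1-\theta-\delta}\Big(\sum_{j\in\mathcal U}c_j(\vartheta)+o(1)\Big),\tag{15}$$
where the coefficients $c_j(\vartheta)=\frac1n\sum_iW_i[M_\infty]_{ij}u_j$ are bounded.

It remains to find the sign. The function $\Delta$ is odd and continuous, and Lemma 1(a) gives $\Delta(z)\ge0$ for $z>0$. The value $\mathsf v(\mu\mathbf 1-z\mathbf e)$ is below $v_{\max}$ at $z=\mu$ and equals $v_{\max}$ at $z=\mu+B$. At some $z>0$ it therefore lies strictly between the thresholds. Replacing $-z$ by $z$ increases the argument of the last clipping operation by at least $4(1-\beta_2)\mu z$, so $\Delta(z)>0$ there.

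Consequently, $u_iI_{i,l}\ge0$ for all $l$. For one sufficiently negative $l$, it is strictly positive for all $\vartheta\in[\rho,1]$. By continuity, $u_iW_i\ge c$, and (14) yields
$$\sum_{j\in\mathcal V}c_j(\vartheta)=-\frac{(1-\beta_1)^2}{n(\beta_1-\rho)}\sum_iu_iW_i\le-c.$$
At least one $c_j(\vartheta)$ is then at most $-c/n$. All claims follow from (15). ∎

**Remark 3.** Theorems 1 and 2 also hold for GTAdam [4], which has $v_{\min}=0$ and uses $(v+\epsilon)^{-1/2}$ with $\epsilon>0$ in place of $v^{-1/2}$. The proofs only require this factor to be positive, Lipschitz and strictly decreasing in $v$.

### D. Cases without reversal

**Lemma 7** (Direction without momentum). If $\beta_1=0$, then for almost every $\mu$,
$$\Phi_i'(\mu)\ge\tfrac14v_{\max}^{-3/2}\,\mathbb E_{\eta\sim\nu_i}\min\{v_{\min},\beta_2(1-\beta_2)\eta^2\}.$$

*Proof:* See Appendix D. ∎

**Theorem 3.** *Consider Algorithm 2, or Algorithm 1 when any of the conditions in (4) fails. For all laws satisfying Assumption 3, there is $c>0$ such that $\mu\Phi(\mu)\ge c\mu^2$ for every $\mu$.*

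*Proof:* If $v_{\min}=v_{\max}$, or if all noises vanish, then $\Phi=\Phi_0$ and $c=v_{\max}^{-1/2}$ works. Otherwise, integrating Lemma 7 proves the claim for $\beta_1=0$, and hence for Algorithm 2.

If $n=1$, the entries $s_q$ are independent and
$$\Phi(\mu)=(1-\beta_1)\sum_{q\ge0}\beta_1^q\,\mathbb E[s_q\mathsf v(\mathbf s)^{-1/2}].$$
For $\lambda\ge1$ we have $\mathrm{Clip}(\lambda^2v)\le\lambda^2\mathrm{Clip}(v)$. Multiplying $s_q$ by $\lambda$ therefore multiplies $\mathsf v$ by at most $\lambda^2$. Thus $s_q\mapsto s_q\mathsf v(\mathbf s)^{-1/2}$ is odd and nondecreasing. Since $s_q$ is symmetric about $\mu$, every term is nonnegative for $\mu>0$. Lemma 7 bounds the term $q=0$ from below. ∎

**Corollary 2.** *If $f\ge f^*$ and $\alpha\le1/2$, then Algorithm 2 satisfies*
$$\frac1T\sum_{t=1}^T\mathbb E\Big[\|\nabla f(\bar x_t)\|^2+\frac1n\sum_i\|x_{t,i}-\bar x_t\|^2\Big]\le\frac{f(x_1)-f^*}{c\,\alpha T}+C\Big(\alpha+\frac1T\Big)\ln\frac1\alpha.$$
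*For $\alpha=(T\ln T)^{-1/2}$, the bound is $O(\sqrt{\ln T/T})$.*

*Proof:* Insert Theorem 3 into Lemma 3 and divide by $c\alpha T$. The consensus term is $O(\alpha^2)$. ∎

**Remark 4.** The order in Algorithm 2 is known to limit the *size* of the response to a spike in centralized training [11], [14]. On a network, Theorems 1 and 3 show that it can also decide the *sign* of the mean step.

**Remark 5.** The upper threshold can by itself be responsible for reversal. Take $\beta_1=\beta_2$ and remove that threshold. Then $m^2\le\mathsf v$ by Jensen's inequality, and $e=\frac12\partial_\mu\mathsf v$ satisfies $e^2\le\mathsf v$ as in Appendix D. Hence $\partial_\mu(m\mathsf v^{-1/2})=(\mathsf v-me)\mathsf v^{-3/2}\ge0$, and no reversal occurs. By Theorem 1, every finite $v_{\max}>v_{\min}$ makes it possible.

## V. Numerical Examples

The following values come from closed formulas rather than simulations.

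### A. Two nodes with exact averaging

Let $n=2$ and $A=J$. Node 2 is noise-free, and the noise $\eta_t$ of node 1 is uniform on $\{\pm2K,\pm(K+y)\}$, where $0<y<K$ and $K\ge2(B+|\mu|)$. Then
$$s_{t,1}=\mu+\eta_t-\eta_{t-1}/2,\qquad s_{t,2}=\mu+\eta_{t-1}/2.$$
Both have modulus at least $B$, except possibly $s_{t,1}$ when $(\eta_{t-1},\eta_t)=\pm(2K,K+y)$. Each of these two events has probability $1/16$, and on it $|s_{t-1,1}|\ge B$. With $\Gamma_0(s)=\Gamma(s,\infty,\dots)$, we obtain exactly
$$\Phi(\mu)=\frac{\mu}{\sqrt{v_{\max}}}+\frac1{32}\sum_\pm\big[\mu\pm(1-\beta_1)(y+2\beta_1K)\big]\Gamma_0(\mu\pm y).$$

Take $v_{\min}=10^{-8}$. For $\beta_1=\beta_2=1/2$, $v_{\max}=1$ and $\mu=y=1/2$, reversal occurs for $K\ge78$. For the parameters $\beta_1=0.9$, $\beta_2=0.999$ and $v_{\max}=100$ of [5], with $\mu=y=5$, it occurs for $K\ge1.8\times10^6$. This is far above the noise used in the regression experiment of [5].

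### B. A path with four nodes

With Metropolis weights, this path has eigenvalues $1$, $1/3$ and $(1\pm\sqrt2)/3$. Thus $\rho\approx0.805$, and $u_j$ is proportional to $\cos((2j-1)\pi/8)\ne0$. For $\beta_1=0.9$, the critical exponent in Theorem 2 is $1-\theta\approx0.515$. Outliers of size of order $K$ and frequency of order $K^{-1/2}$ therefore reverse the algorithm for large $K$.

Replacing $A$ by $(I+A)/2$ raises $\rho$ to about $0.902>\beta_1$. Slower communication thus removes this reversal.

## VI. Conclusion

We determined when the clipped GT-based adaptive algorithm can move uphill under additive symmetric noise. This is possible exactly when there are at least two nodes, positive momentum and distinct thresholds. For sparse outliers, the transition occurs at $\beta_1=\rho$. Applying the momentum after the scaling restores convergence with no additional communication. The smallest noise level that permits reversal on a given network remains open, as does the case of Gaussian noise.

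## Appendix A: Proofs of Lemmas 1 and 2

*Proof of Lemma 1:* The value $P_s(v)$ is nondecreasing in $v$ and $|s|$, and equals $v_{\max}$ when $|s|\ge B$. Moreover,
$$|P_s(v)-P_z(v')|\le\beta_2|v-v'|+2B(1-\beta_2)|\hat s-\hat z|.$$
Iterate these facts, and use that $v^{-1/2}$ is decreasing and Lipschitz on $[v_{\min},v_{\max}]$. ∎

*Proof of Lemma 2:* (a) The upper bounds follow from $H_k=(A-I)(A-J)^{k-1}$ for $k\ge1$. Along $k\ge2$ of a fixed parity, $[H_k]_{ij}$ is a finite linear combination of $k$-th powers of distinct positive numbers. It is therefore identically zero or asymptotic to a nonzero multiple of one such power. This gives the lower bound.

(b) For $k\ge1$, each row of $A^k-J=(I-J)(A-J)^k$ has norm less than $\sqrt{1-1/n}$. Thus no row of $A^k$ is a coordinate vector, and all entries of $A^k$ lie in $[0,1)$. Together with $A_{ii}>0$, this gives $|[H_k]_{ij}|<1$ for $k\ge1$.

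(c) Summing a geometric series on each eigenspace gives, for $l\ge1$,
$$\sum_{k\ge0}H_kH_{k+l}=-(I-A)(I+A)^{-1}A^{l-1}.$$
By symmetry of $A$, the sum in (c) is the $i$-th diagonal entry of
$$\sum_k\big(M_k-(1-\beta_1)H_k\big)H_k=-\beta_1(1-\beta_1)(I-A)(I+A)^{-1}(I-\beta_1A)^{-1}.$$
This matrix is negative semidefinite and its kernel is spanned by $\mathbf 1$. For $n\ge2$, its diagonal entries are therefore negative. ∎

## Appendix B: Proof of Lemma 3

By (1) and Lemma 2(a), the GT estimators are uniformly bounded, and so are the directions. Since $\rho<1$, it follows that $\|x_{t,i}-\bar x_t\|\le C\alpha$. The average direction $d_t=(\bar x_t-\bar x_{t+1})/\alpha$ is also bounded.

Let $N=\lceil\ln\alpha/\ln\omega\rceil$ and $t>2N$. The vector $\mu=\nabla f(\bar x_{t-2N})$ is independent of the noises at times $t-2N$ and later. Truncate (1) at $k=N$, replace each local gradient by its value at $\bar x_{t-2N}$, and use $\sum_{k\le N}H_k=A^N=J+O(\alpha)$. For $0\le q\le N$, this gives
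$$s_{t-q,i}=\mu+\sum_{k\le N}\sum_j[H_k]_{ij}\eta_{t-q-k,j}+O(\alpha N).$$
In each coordinate, these values agree within $O(\alpha N)$ with a stationary history (2) whose noise is independent of $\mu$.

By Lemma 1(b), the direction of either algorithm is $C\omega^q$-Lipschitz in the tracker value of age $q$ on bounded histories. The initialization has effect $O(\omega^t)$. Hence
$$\mathbb E[d_t\mid\mu]=\Phi(\mu)+O(\alpha N).$$
Smoothness gives $f(\bar x_{t+1})-f(\bar x_t)=-\alpha\langle\nabla f(\bar x_t),d_t\rangle+O(\alpha^2)$. Since $\nabla f(\bar x_t)=\mu+O(\alpha N)$ and $\Phi$ is Lipschitz on $[-G,G]$,
$$\mathbb E[f(\bar x_{t+1})-f(\bar x_t)]=-\alpha\,\mathbb E\big\langle\nabla f(\bar x_t),\Phi(\nabla f(\bar x_t))\big\rangle+O(\alpha^2N).$$
Sum over $t$. The first $2N$ iterations contribute $O(\alpha N)$. ∎

## Appendix C: Proofs of Lemmas 4–6

We use the decomposition $\Gamma=\sum_{Q\ge0}\Gamma_Q$, where
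$$\Gamma_Q=\Gamma(s_0,\dots,s_Q,\infty,\dots)-\Gamma(s_0,\dots,s_{Q-1},\infty,\dots).$$
By Lemma 1, $|\Gamma_Q|\le C\beta_2^Q$, and $\Gamma_Q$ vanishes unless $|s_0|,\dots,|s_Q|<B$.

### I: Proof of Lemma 4

Call a site of age $k$ *young* if $\omega_0^k\ge K^{-1/2}$, and put
$$\Psi_i^K(\mu)=p^{-2}\sum_{a\text{ young}}\ell_a\,\mathbb E[X_a\Gamma(\mathbf s)].$$
The sum of $|\ell_a|$ over the other sites is $O(K^{-c})$. By (3) and Lemma 1(b), the difference $\Phi_i-Kp^2\Psi_i^K$ is Lipschitz on $[-G,G]$ with constant $C(1+K^{1-c})=o(Kp^2)$. Both $\Phi_i$ and $\Psi_i^K$ vanish at zero by symmetry. It therefore suffices to prove that $\Psi_i^K\to\Psi_i$ in $C^1[-G,G]$.

*Isolated spikes cancel.* For large $K$, the modulus of each spike $KX_b+SY_b$ lies in $[rK/2,K]$. Let $\mathcal E_a$ be the event that $\mathcal N(a)$ contains a spike. Suppose that a young site $a$ carries a spike and $\mathcal E_a$ fails. By (6), every $q$ with $[\mathbf h_a]_q\ne0$ satisfies
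$$|s_q|\ge\tfrac14rK\,c\,\omega_0^k-C\ge B,$$
whatever the sign of that spike. The other entries do not depend on the spike. Reversing its sign thus leaves $\Gamma(\mathbf s)$ unchanged. With $\mathbf W=\sum_b(Y_b+KX_b/S)\mathbf h_b$, it follows that
$$\mathbb E[X_a\Gamma(\mathbf s)]=\mathbb E\big[X_a\,1_{\mathcal E_a}F(\mu,\mathbf W)\big],\qquad \mathbb P(X_a\ne0,\ \mathcal E_a)\le C(k+1)p^2.\tag{16}$$

*Pointwise convergence.* Fix $a$. The event that $a$ and at least two sites of $\mathcal N(a)$ carry spikes has probability $O(p^3)$. Now specify one site $b\in\mathcal N(a)$ and the two types in $\mathcal T$. The event that exactly these spikes occur in $\mathcal N(a)\cup\{a\}$ has probability $(1+o(1))p^2$.

Given this event, a further spike of age at most $2\ln K/\ln(1/\omega)$ has probability $O(p\ln K)\to0$. Older spikes change each fixed entry of $\mathbf W$ by $o(1)$. Thus, in probability, $W_q\to w_q$ when $w_q$ in (7) is finite, and $|W_q|\to\infty$ otherwise. Lemma 1(b) gives convergence of the term indexed by $a$. By (16), these terms are dominated by $C(k+1)\omega^k$, so $\Psi_i^K\to\Psi_i$ pointwise.

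*Convergence of derivatives.* Since $H_k\mathbf 1=0$ for $k\ge1$, adding $\mu$ to $s_0,\dots,s_Q$ has the same effect on these entries as adding $\mu/S$ to the $n(Q+1)$ variables $\gamma_a$ of age at most $Q$. Differentiating their product density twice gives
$$|\partial_\mu^2F(\mu,\mathbf w)|\le C\sum_Q(Q+1)^2\beta_2^Q<\infty,$$
uniformly in $\mathbf w$. By (16), the second derivatives of $\Psi_i^K$ are uniformly bounded on $[-G,G]$. Pointwise convergence and the Arzelà–Ascoli theorem now give convergence in $C^1$. ∎

### II: Proof of Lemma 5

The function $\Gamma_0$ is continuous and nonnegative, and $\Gamma_0(0)>0$ by (4). Hence $\kappa>0$.

Condition on all $\gamma_a$ except those at $(0,i),\dots,(Q,i)$. Because $H_0=I$, the first $Q+1$ entries of $\sum_a\gamma_a\mathbf h_a$ are then a translate of a fixed unit triangular image of these variables. For $Q\le2$, their joint density is therefore bounded, together with its first two derivatives.

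We claim that, uniformly in $\mathbf w$ and $|\mu|\le G$,
$$\tfrac12[F(\mu,\mathbf w)-F(-\mu,\mathbf w)]=\kappa S^{-2}\varphi_i'(w_0)\mu+O(S^{-3}|\mu|),\tag{17}$$
where $\varphi_i'(\pm\infty)=0$. This is trivial if $w_0$ is infinite. Otherwise, split $\Gamma$ into three parts.

- The contribution of $\Gamma_0$ to $F$ is $S^{-1}\int\Gamma_0(s)\varphi_i(w_0+(\mu-s)/S)\,ds$. Its derivative in $\mu$ is $\kappa S^{-2}\varphi_i'(w_0)+O(S^{-3})$.
- The contribution of $\Gamma_1$ is zero if $w_1$ is infinite. Otherwise it is an integral over $[-B,B]^2$ against a density whose derivative in $\mu$ is $O(S^{-3})$.
- The remainder $\Gamma-\Gamma_0-\Gamma_1$ is pathwise Lipschitz in $\mu$, uniformly in $S$. It vanishes unless $|s_0|,|s_1|,|s_2|<B$, an event of probability $O(S^{-3})$ at each of $\pm\mu$.

This proves (17).

Reversing both types in (7) changes the sign of $X$ and of the finite entries of $\mathbf w$. Since $F(\mu,-\mathbf w)=F(-\mu,\mathbf w)$, we may replace $F$ in (7) by the left side of (17). The errors sum to $O(S^{-3}|\mu|)$.

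The main term vanishes unless $Xh_a+X'h_b=0$. It also vanishes if $|X|=|X'|$ or $h_a=h_b=0$, because then $w_0=0$ and $\varphi_i'(0)=0$. In each remaining pair, name the sites so that $a$ has type $\pm(1,0)$ and $b$ has type $\pm(r,y)$. Then $|h_a|=r|h_b|\ne0$, and exactly two choices of signs give cancellation. By (6), both orders of the pair occur in (7). They contribute
$$-2\ell_a\frac{rh_b}{h_a}\varphi_i'(yh_b)\qquad\text{and}\qquad 2r\ell_b\,\varphi_i'(yh_b).$$
Summing gives (8), and the series converges absolutely. ∎

### III: Proof of Lemma 6

First evaluate (8) with the standard Gaussian density in place of $\psi$. With $\tau_i^2=\sum_ah_a^2$,
$$\sum_iD_i=\frac{2y}{r\sqrt{2\pi}}\sum_i\tau_i^{-3}\sum_{|h_a|=r|h_b|\ne0}\Big(\frac{\ell_a}{h_a}-\frac{\ell_b}{h_b}\Big)h_a^2\exp\Big(-\frac{y^2h_b^2}{2\tau_i^2}\Big).\tag{18}$$
Suppose that this vanishes for all $r\in(0,1)$ and all $y$. For fixed $r$, the double sum is the Laplace transform, at $y^2/2$, of a finite signed measure with atoms at the points $h_b^2/\tau_i^2$. By uniqueness of Laplace transforms, every atom has zero mass.

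Let $\tau=\min_i\tau_i$. By Lemma 2(b), the atom at $\tau^{-2}$ comes only from nodes with $\tau_i=\tau$ and from $b=(0,i)$. Hence
$$\sum_{i:\,\tau_i=\tau}\ \sum_{a:\,|h_a|=r}\big(\ell_ah_a-(1-\beta_1)h_a^2\big)=0\qquad\text{for all }r\in(0,1).$$
Sum over the countably many values of $r$ that occur. The site $(0,i)$ and the sites with $h_a=0$ contribute zero, so the result contradicts Lemma 2(c). Thus (18) is nonzero for some $r$ and $y$. It is odd in $y$, so it can be made negative.

Finally, multiply the Gaussian density by expanding smooth even cutoffs and normalize. The derivatives of these densities converge uniformly, and the corresponding variables can be coupled to converge in $L^1$. Since $\sum_a|h_a|<\infty$, the functions
$$\varphi_i'(w)=\mathbb E\,\psi'\Big(w-\sum_{a\ne(0,i)}\gamma_ah_a\Big)$$
converge uniformly to their Gaussian counterparts. By (8), $\sum_iD_i<0$ for a sufficiently wide cutoff. ∎

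## Appendix D: Proof of Lemma 7

Index the stationary processes at node $i$ forward in time, so that $v_t=P_{s_t}(v_{t-1})$ and $\Phi_i(\mu)=\mathbb E[s_tv_t^{-1/2}]$. Each $v_t$ is uniformly Lipschitz in $\mu$. By Fubini's theorem, for almost every $\mu$ all the derivatives $e_t=\frac12\partial_\mu v_t$ exist almost surely, and
$$\Phi_i'(\mu)=\mathbb E\big[(v_t-s_te_t)v_t^{-3/2}\big].$$

Put $z_t=v_t-e_t^2$. If $v_t$ equals a threshold, then it is extremal as a function of $\mu$, so $e_t=0$ and $z_t=v_t$. Otherwise $e_t=\beta_2e_{t-1}+(1-\beta_2)s_t$, and
$$z_t=\beta_2z_{t-1}+\beta_2(1-\beta_2)(s_t-e_{t-1})^2.$$
Since $z_t$ is bounded, iteration gives $z_t\ge0$, and then
$$z_t\ge\min\{v_{\min},\beta_2(1-\beta_2)(s_t-e_{t-1})^2\}.$$
The variable $s_t-e_{t-1}$ is the current symmetric noise $\eta$ of node $i$ plus an independent term. Given $|\eta|$ and that term, its modulus is at least $|\eta|$ with probability at least $1/2$. Therefore
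$$\mathbb Ez_t\ge\tfrac12\mathbb E\min\{v_{\min},\beta_2(1-\beta_2)\eta^2\}.\tag{19}$$

Next, every step satisfies
$$2(v_t-s_te_t)\ge z_t+\frac{\beta_2}{1-\beta_2}(v_{t-1}-v_t).\tag{20}$$
At a threshold, (20) reduces to $v_t\ge\beta_2v_{t-1}$, which always holds. Between the thresholds, the last term equals $v_t-s_t^2$, and (20) reduces to $(s_t-e_t)^2\ge0$.

By convexity of $v^{-1/2}$,
$$(v_{t-1}-v_t)v_t^{-3/2}\ge2\big(v_t^{-1/2}-v_{t-1}^{-1/2}\big),$$
and the right side has zero mean by stationarity. Multiplying (20) by $v_t^{-3/2}$ and taking expectations gives $\Phi_i'(\mu)\ge\frac12v_{\max}^{-3/2}\mathbb Ez_t$. The lemma follows from (19). ∎
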